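\documentclass[11pt]{article}
\usepackage[a4paper, total={6.8in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\R}{{\mathbb R}}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\title{How long can a restart be delayed? Sharp rates for a high-resolution inertial dynamics on nonsmooth convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extended speed restart of Maul\'en, Guo and Peypouquet postpones the restart by means of a parameter $\lambda\in[0,1]$. We carry it over to a high-resolution model of Nesterov's method, with viscous damping $\alpha/t$, $\alpha\ge3$, Hessian-driven damping $\beta>0$ and gradient coefficient $1+\alpha\beta/t$. The test is applied to the momentum, from time $\beta$ on. We prove linear convergence for every proper, lower semicontinuous and convex function on a Hilbert space with quadratic growth constant $\mu\le\beta^{-2}$. No smoothness is required, and the scheme does not use $\mu$. The exponent of the rate has order $\beta^{1/3}\mu^{2/3}$ if $\lambda<1/3$, and order $\beta\mu\ln(e/(\beta^2\mu))$ if $1/3<\lambda<1$. Strongly convex examples in infinite dimension show that both orders are optimal as $\beta^2\mu\to0$, among estimates with a uniform prefactor. Thus the scheme is polynomially faster than the gradient flow when $\lambda<1/3$, and a longer delay reduces the worst-case gain to at most a logarithm.
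\end{abstract}

\section{Introduction}

On an $L$-smooth and $\mu$-strongly convex function, Nesterov's accelerated gradient method (NAG) \cite{N83,N04} needs $\mathcal O(\sqrt{L/\mu})$ iterations per digit of accuracy, against $\mathcal O(L/\mu)$ for gradient descent. This requires tuning the momentum to $\mu$. When $\mu$ is unknown, a popular remedy is to discard the momentum each time a simple test is met \cite{OC}. Su, Boyd and Cand\`es \cite{SBC} analyzed this idea on the model
\begin{equation}\label{AVD}\tag{AVD}
\ddot x(t)+\frac\alpha t\dot x(t)+\nabla\phi(x(t))=0,
\end{equation}
and obtained linear convergence by restarting when the speed stops growing. Their result was extended in \cite{MP,GMP} to systems with Hessian-driven damping \cite{AABR,APR}.

Maul\'en, Guo and Peypouquet \cite{MGP} proposed to wait until $t^{\alpha\lambda}\norm{\dot x(t)}$ stops growing. For \eqref{AVD}, this is the speed restart if $\lambda=0$ and the function value restart if $\lambda=1$. They proved linear convergence for smooth strongly convex functions, in the presence of Hessian-driven damping, when $\lambda\le\frac1{2\alpha}$. Their experiments improve as $\lambda$ increases. Among the problems they left open are the nonsmooth setting and the high-resolution equation \cite{SDJS,ACFR}
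\begin{equation}\label{HRDIN}\tag{HR-DIN-AVD}
\ddot x(t)+\frac\alpha t\dot x(t)+\beta\nabla^2\phi(x(t))\dot x(t)+\Big(\gamma+\frac rt\Big)\nabla\phi(x(t))=0.
\end{equation}

Two further questions lie behind this line of work. The first is whether such a restart gives any acceleration. The exponents proved in \cite{SBC,MP,MGP} depend on $L$ and are $\mathcal O(\mu)$ as $\mu\to0$, like that of the gradient flow. The same order appears in the guarantees for (NAG) without restart \cite{LSY} and with gradient restart \cite{BCLS}. More elaborate schemes reach the optimal complexity, or come within a logarithm of it \cite{ADLR,RG}, but for the simple tests the question is recorded as open in \cite{BL}. The second question is how far $\lambda$ should be increased. At the endpoint $\lambda=1$, the restart of \eqref{AVD} may never occur \cite{BCLSun}.

We address these questions for \eqref{HRDIN} with $\gamma=1$ and $r=\alpha\beta$. In terms of the \emph{momentum} $w=\dot x+\beta\nabla\phi(x)$, the equation reads
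\begin{equation}\label{HR}\tag{HR}
\dot x=w-\beta p,\qquad \dot w=-\frac\alpha t\,w-p,\qquad p\in\partial\phi(x).
\end{equation}
As in \cite{AABR,AMR}, the first-order form remains meaningful for nonsmooth functions. The choice $r=\alpha\beta$ is natural, because the discretization
\[
w_{j+1}-w_j=-\tfrac\alpha jw_{j+1}-\beta\nabla\phi(x_j),\qquad x_{j+1}-x_j=\beta\big(w_{j+1}-\beta\nabla\phi(x_j)\big)
\]
is exactly (NAG) with step $\beta^2$. Indeed, the points $u_{j+1}=x_j-\beta^2\nabla\phi(x_j)$ satisfy
\[
x_{j+1}-u_{j+1}=\beta w_{j+1}=\tfrac j{j+\alpha}(u_{j+1}-u_j).
\]
So one iteration lasts a time $\beta$, the number $\beta^2\mu$ plays the role of $\mu/L$, and $w$ models the increments that the discrete speed test observes. There is a second reason to monitor $w$ rather than $\dot x$.

\begin{example}\label{ex}
Let $\phi(x)=x_1+\dots+x_n$ on the nonnegative orthant, and $+\infty$ elsewhere. As long as a coordinate is positive, its momentum is $-t/(\alpha+1)$. Suppose that the boundary is first reached at time $t$, by the $j$-th coordinate alone. Then $\norm{\dot x}$ jumps downwards, however large $n$ is. The momentum stays continuous, with $\dot w_j=-(\frac\alpha t+\frac1\beta)w_j$, and $\norm w$ keeps growing if $n-1>\alpha+t/\beta$.
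\end{example}

We therefore restart \eqref{HR} when $t^{\alpha\lambda}\norm{w(t)}$ stops growing, and we begin to test at time $\beta$. Let $\alpha\ge3$, and let $\phi$ be convex with quadratic growth constant $\mu\le\beta^{-2}$. We prove that the function value gap is $\mathcal O(e^{-c\kappa t})$, where
\[
\kappa=\beta^{1/3}\mu^{2/3}\quad\text{if }0\le\lambda<\tfrac13,\qquad\qquad \kappa=\beta\mu\ln\frac e{\beta^2\mu}\quad\text{if }\tfrac13<\lambda<1,
\]
and the constants depend only on $\alpha$ and $\lambda$. With constants of this kind, which in particular do not depend on the dimension, neither order can be improved. For comparison, the flow $\dot x\in-\beta\partial\phi(x)$ has an exponent of order $\beta\mu$, and full acceleration would give $\sqrt\mu$.

The proofs in \cite{SBC,MP,MGP} rest on a contraction that is valid for each single run. A run of length $\beta$ may remove only a fraction of order $\beta^2\mu$ of the gap, so that approach cannot give more than $\beta\mu$. We show that early restarts cannot happen often. A restart at time $T$ lowers a suitable measure of the slope by a fraction $\beta/T$, while the run removes a fraction $\mu T^2$ of the gap. These effects balance at $T^3=\beta/\mu$. The main difficulty is that a long run can raise the slope seen by the short runs that follow it, so the slope has to be measured at many scales at once. Our use of averaged affine minorants comes from estimate sequences \cite{N04}. The threshold $1/3$ reflects the known decay $t^{-2\alpha/3}$ of the values along \eqref{AVD} for strongly convex functions \cite{SBC,ACPR}.

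Section \ref{s:sol} collects the properties of \eqref{HR} that we need, and Section \ref{s:main} states Theorems \ref{T:rate} and \ref{T:sharp}. The effect of one restart is quantified in Section \ref{s:gap}. Sections \ref{s:short} and \ref{s:long} deal with short and long runs, respectively, and prove the rates. The examples are built in Section \ref{s:sharp}, and Section \ref{s:end} lists what remains open.

\section{The solutions of \eqref{HR}}\label{s:sol}

In all that follows, $\alpha\ge3$, $\beta>0$, $\HH$ is a real Hilbert space, and $\phi:\HH\to\R\cup\{+\infty\}$ is a proper, lower semicontinuous and convex function that has a minimizer. We write $\Delta(x)=\phi(x)-\min\phi$ and assume the quadratic growth condition
\begin{equation}\label{QG}
\Delta(x)\ge\frac\mu2\dist(x,\argmin\phi)^2\qquad\text{for all }x\in\HH,
\end{equation}
with $\mu>0$. It holds for $\mu$-strongly convex functions. The letters $c,C$ denote positive constants that depend only on $\alpha$ and $\lambda$, and may change between occurrences.

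A \emph{solution} of \eqref{HR} starting from $z\in\dom\phi$ consists of $x\in H^1_{\rm loc}([0,\infty);\HH)$, $p\in L^2_{\rm loc}([0,\infty);\HH)$ and
\[
w(t)=-t^{-\alpha}\int_0^ts^\alpha p(s)\,ds,
\]
such that $x(0)=z$ and \eqref{HR} holds almost everywhere. A time is \emph{regular} if $x$ and $w$ are differentiable there and \eqref{HR} holds. The functions $x(\beta t)$, $\beta w(\beta t)$ and $\beta^2p(\beta t)$ solve \eqref{HR} with $(\beta,\phi)$ replaced by $(1,\beta^2\phi)$. For this reason, \emph{we take $\beta=1$, except in Sections \ref{s:main} and \ref{ss:late}}.

\begin{proposition}\label{P:exist}
There is a unique solution starting from each $z\in\dom\phi$. The function $\phi\circ x$ is locally absolutely continuous on $[0,\infty)$, with derivative $\inner p{\dot x}$. For regular times $0<s<t$,
\begin{equation}\label{E:speed}
\norm{\dot x(t)}^2\le\norm{\dot x(s)}^2+2\int_s^t\inner{\dot w}{\dot x}\,du.
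\end{equation}
\end{proposition}

\begin{proof}
We use the following facts from \cite[Chapter III]{Brezis}. For $f\in L^2(0,T;\HH)$, the problem $\dot x+\partial\phi(x)\ni f$, $x(0)=z$, has a unique solution in $H^1$. The chain rule above holds along it. Two such solutions satisfy $\norm{x_1(t)-x_2(t)}\le\int_0^t\norm{f_1-f_2}$.

Eliminating $p$ from \eqref{HR} gives $(t^\alpha e^tw)'=t^\alpha e^t\dot x$. Hence \eqref{HR} is equivalent to $\dot x+\partial\phi(x)\ni Mx$, where
\[
w(t)=(Mx)(t):=x(t)-t^{-\alpha}e^{-t}\int_0^t(s^\alpha e^s)'x(s)\,ds .
\]
The operator $M$ is linear, and $\norm{Mx(t)}\le2\sup_{[0,t]}\norm x$. Picard's iteration in $\mathcal C([0,T];\HH)$ thus gives existence and uniqueness for every $T$. Finally, the monotonicity of $\partial\phi$ yields
\[
\frac d{du}\norm{x(u+h)-x(u)}^2\le2\inner{w(u+h)-w(u)}{x(u+h)-x(u)}.
\]
Integrate over $[s,t]$, divide by $h^2$ and let $h\to0$. The difference quotients converge in $L^2(s,t;\HH)$, and \eqref{E:speed} follows.
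\end{proof}

Set
\[
a=\alpha+1\ge4,\qquad \tau(t)=t+\frac{t^2}{2a},\qquad k(t)=\frac{t\,\dot\tau(t)}a .
\]
If $\phi$ were affine with gradient $g$, we would have $x(t)=z-\tau(t)g$. Note that
\begin{equation}\label{E:k}
\frac\tau a\le k\le\frac\tau2,\qquad \frac{\dot k}k\ge\frac1t,\qquad \dot\tau\le\frac{2\tau}t .
\end{equation}
By a \emph{minorant} we mean a continuous affine function $\ell\le\phi$. Averaging the tangents along the trajectory, we get the minorant
\[
\ell_t(u)=\frac a{t^a}\int_0^ts^\alpha\big[\phi(x(s))+\inner{p(s)}{u-x(s)}\big]ds,
\]
whose gradient is $G(t)=-a\,w(t)/t$. Define
\[
\sigma=\norm G^2,\quad R=p-G,\quad E(t)=(\phi-\ell_t)(x(t))\ge0,\quad Q=\frac\sigma2+\frac Ek,\quad D(t)=\int_0^t\Big(\frac Es+\norm R^2\Big)ds .
\]

\begin{lemma}\label{L:ident}
The quantities $t\sigma$, $E$ and $\tau Q$ tend to $0$ as $t\to0$. Almost everywhere,
\begin{gather}
\dot G=\frac atR,\qquad \dot x=-\dot\tau G-R,\qquad \dot w=-\frac Ga-R,\qquad \dot E=\inner R{\dot x}-\frac atE,\label{E:ident}\\
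-k\dot Q\ge\frac5tE+\norm R^2.\label{E:Q}
\end{gather}
\end{lemma}

\begin{proof}
Since $p$ and $\dot x$ are square integrable, $\int_0^t\norm p$ and $\int_0^t\norm{\dot x}$ are $o(\sqrt t)$. Together with the continuity of $\phi\circ x$, this gives the limits. The first three identities come from the definitions. The fourth holds because $\partial_t\ell_t$, evaluated at $x(t)$, equals $aE/t$. Since $k\dot\sigma/2=\dot\tau\inner GR$, these identities give $-k\dot Q=(a/t+\dot k/k)E+\norm R^2$. Now use \eqref{E:k}.
\end{proof}

\section{An extended speed restart for \eqref{HR}}\label{s:main}

Let $(x_z,w_z)$ be the solution starting from $z$. For $\lambda\in[0,1]$, the \emph{restarting time} is
\[
T^\lambda(z)=\sup\big\{t\ge\beta:\ s\mapsto s^{\alpha\lambda}\norm{w_z(s)}\text{ is nondecreasing on }[\beta,t]\big\}\in[\beta,+\infty].
\]
For $\lambda=1$, the monotonicity amounts to $\inner pw\le0$, which is the gradient test of \cite{OC}. Given $z_0\in\dom\phi$, put $T_i=T^\lambda(z_i)$ and, if this is finite, $z_{i+1}=x_{z_i}(T_i)$. The $i$-th \emph{run} is the restriction of $x_{z_i}$ to $[0,T_i]$, and the \emph{restarted trajectory} $\bm x_{z_0}$ is the concatenation of the runs. It is defined on $[0,\infty)$ because $T_i\ge\beta$.

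\begin{theorem}\label{T:rate}
Let $\alpha\ge3$ and $\lambda\in[0,1]$. There exist $c,C>0$, depending only on $\alpha$ and $\lambda$, with the following property. Let $\phi$ be proper, lower semicontinuous and convex, and let it satisfy \eqref{QG} with $0<\beta^2\mu\le1$. Then, for every $z_0\in\dom\phi$ and $t\ge0$,
\[
\Delta\big(\bm x_{z_0}(t)\big)\le Ce^{-c\kappa t}\Delta(z_0),\qquad\text{where}\quad
\kappa=\begin{cases}\beta^{1/3}\mu^{2/3}&\text{if }0\le\lambda<1/3,\\ \beta\mu\ln\big(e/(\beta^2\mu)\big)&\text{if }1/3\le\lambda<1,\\ \beta\mu&\text{if }\lambda=1.\end{cases}
\]
\end{theorem}

\begin{theorem}\label{T:sharp}
Let $\alpha\ge3$ and $\lambda\in[0,1]$. There exist $\varepsilon_0,c,C>0$, depending only on $\alpha$ and $\lambda$, such that the following holds whenever $0<\beta^2\mu\le\varepsilon_0$.
\begin{itemize}
\item[i)] There are a proper, lower semicontinuous and $\mu$-strongly convex function on $\ell^2$, and a point $z_0$ in its domain, such that
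\[
\Delta\big(\bm x_{z_0}(t)\big)\ge c\exp\big(-C\beta^{1/3}\mu^{2/3}t\big)\Delta(z_0)>0\qquad\text{for all }t\ge0.
\]
\item[ii)] If $\lambda>1/3$, there are a continuous $\mu$-strongly convex function on $\R\times L^2(\R)$, and a point $z_0$, such that $T^\lambda(z_0)\ge c/(\beta\mu)$ and
\[
\Delta\big(\bm x_{z_0}(t)\big)\ge c\,(\beta^2\mu)^{\alpha/2}\Delta(z_0)>0\qquad\text{for all }t\le c/(\beta\mu).
\]
\end{itemize}
\end{theorem}

By i), no value of $\lambda$ gives an exponent of larger order than $\beta^{1/3}\mu^{2/3}$, whatever the prefactor. By ii), evaluated at $t=c/(\beta\mu)$, no $\lambda>1/3$ gives an exponent of larger order than $\beta\mu\ln(e/(\beta^2\mu))$, even if the prefactor is allowed to be a power of $1/(\beta^2\mu)$. In this sense, Theorem \ref{T:rate} is sharp for every $\lambda\in[0,1)\setminus\{1/3\}$, and sharp up to a logarithm for $\lambda=1$.

\section{The proximal gap between two restarts}\label{s:gap}

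For $z\in\dom\phi$ and $\Lambda>0$, define the \emph{proximal gap}
\begin{equation}\label{E:W}
W_\Lambda(z)=\phi(z)-\min_{u\in\HH}\Big\{\phi(u)+\frac{\norm{u-z}^2}{2\Lambda}\Big\}
=\min_{\ell\text{ minorant}}\Big\{(\phi-\ell)(z)+\frac\Lambda2\norm{\nabla\ell}^2\Big\}.
\end{equation}
To check the second equality, replace $\phi(u)$ by $\ell(u)$ in the first minimum. This gives ``$\le$'', with equality for the tangent determined by the proximal point. We put $W_0=0$.

The quotient $q_\Lambda=W_\Lambda/\Lambda$ measures the squared slope of $\phi$ at the scale $\Lambda$. By \eqref{E:W}, it is nonincreasing in $\Lambda$. Choosing for $u$ the closest minimizer and using \eqref{QG}, we get $W_\Lambda\ge\Delta/2$ for $\Lambda\ge2/\mu$. Therefore
\begin{equation}\label{E:WD}
\tfrac14\min\{\mu\Lambda,2\}\,\Delta(z)\le W_\Lambda(z)\le\Delta(z).
\end{equation}

\begin{lemma}\label{L:run}
Let $x$ be the solution starting from $z$. Let $\ell$ be a minorant with gradient $g$, and set $d=\phi-\ell$. For every $t>0$,
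\begin{equation}\label{E:run}
d(x(t))+\tau Q-E+\tfrac13D\le d(z)+\frac\tau2\norm g^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $Z=d(x)-E+\frac t{2a}\norm{G-g}^2$. Using \eqref{E:ident}, $a/t=\dot\tau/k$ and $\dot\tau\ge1$, we obtain
\begin{align*}
\dot Z&=\inner{G-g}{\dot x}+\frac atE+\inner{G-g}R+\frac{\norm{G-g}^2}{2a}\\
&=-\dot\tau\inner{G-g}G+\dot\tau\frac Ek+\frac{\norm{G-g}^2}{2a}
\ \le\ \dot\tau\Big(\frac{\norm g^2}2-Q+\frac{2E}k\Big).
\end{align*}
By \eqref{E:k} and \eqref{E:Q}, we have $2\dot\tau E/k\le-\frac45\tau\dot Q$ and $-\tau\dot Q\ge2(E/t+\norm R^2)$. Hence
\[
\frac d{dt}(Z+\tau Q)\le\frac{\dot\tau}2\norm g^2-\frac25\Big(\frac Et+\norm R^2\Big).
\]
It remains to integrate, since $Z+\tau Q\to d(z)$ as $t\to0$.
\end{proof}

Write $N=E+\tau\sigma/2$. Testing \eqref{E:W} with $\ell_t$, and recalling that $k\le\tau/2$, we see that
\begin{equation}\label{E:N}
W_\tau(x(t))\le N\le\tau Q-E,\qquad q_{\tau/2}(x(t))\le Q .
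\end{equation}

\begin{corollary}\label{C:run}
For every $t>0$, with $\tau=\tau(t)$,
\begin{gather}
\big(1+\tfrac14\min\{\mu\tau,2\}\big)\Delta(x(t))\le\Delta(z),\label{E:descent}\\
q_{\tau/2}(x(t))\le q_{\tau/2}(z).\label{E:half}
\end{gather}
\end{corollary}

\begin{proof}
For \eqref{E:descent}, apply \eqref{E:run} to the constant minorant $\min\phi$, and use \eqref{E:N} and \eqref{E:WD}.

Next, take any minorant and set $U=Q-\norm g^2/2$. At each time $s\le t$, \eqref{E:run} gives $\tau U\le d(z)+E$, while \eqref{E:k} and \eqref{E:Q} give $E\le-s\tau\dot U/10$. As $\tau(s)\ge\tau(t)s^2/t^2$, it follows that
\[
\big(s^{10}U\big)'\le\frac{10s^9d(z)}{\tau(s)}\le\frac{10s^7t^2d(z)}{\tau(t)} .
\]
Integration yields $Q(t)\le\norm g^2/2+2d(z)/\tau(t)$. Minimizing over $\ell$ and using \eqref{E:N}, we get \eqref{E:half}.
\end{proof}

So far, the restart test has played no role. We now show that it is met only if the slope has dropped.

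\begin{proposition}\label{P:restart}
Suppose that $T=T^\lambda(z)$ is finite, and write $z^+=x(T)$ and $\tau=\tau(T)$. For every $\Lambda\ge\tau$,
\begin{equation}\label{E:restart}
W_{\Lambda-\tau}(z^+)+\Big(1+\frac cT\Big)W_\tau(z^+)\le W_\Lambda(z).
\end{equation}
\end{proposition}

\begin{proof}
Let $t\ge1$ be a regular time at which $\norm w^2=t^2\sigma/a^2$ has a negative derivative. By \eqref{E:ident}, this means that
\[
h:=-\inner{G(t)}{R(t)}>\sigma(t)/a .
\]
We first prove that
\begin{equation}\label{E:R}
\norm{R(t)}^2\le C\big(D(t)+th\big).
\end{equation}
Consider $\Phi=\norm{\dot x}^2-\dot\tau^2\sigma=\norm R^2+2\dot\tau\inner GR$. By \eqref{E:ident}, $\Phi\le-2\dot E$ almost everywhere. The definition of $D$ provides $s_0\in[t/2,3t/4]$ with $E(s_0)\le3D(t)$. Then $\int_{s_0}^t\Phi\le6D(t)$, so there is a regular $s\in(s_0,t)$ with $\Phi(s)\le24D(t)$. From \eqref{E:speed} and \eqref{E:ident},
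\[
\Phi(t)\le\Phi(s)+2\int_s^t\Big[\norm R^2+\Big(\frac1a-1-\frac au\Big)\inner GR\Big]du\le CD(t)+C\int_{t/2}^t\sigma\,du .
\]
For $u\in[t/2,t]$, the identity $\dot G=aR/u$ gives $\norm{G(u)-G(t)}^2\le CD(t)/t$. The last integral is thus at most $t\sigma(t)+CD(t)$. Since $\norm{R(t)}^2=\Phi(t)+2\dot\tau h$ and $\sigma(t)<ah$, we obtain \eqref{E:R}.

Now take the convex combination of $\ell_t$ and the tangent at $x(t)$, with weights $1-\theta$ and $\theta$. This minorant has gradient $G+\theta R$, and \eqref{E:W} gives, at time $t$,
\[
W_\tau(x(t))\le N-\theta(E+\tau h)+\frac\tau2\theta^2\norm R^2 .
\]
Choose $\theta=c_0/t$, with $c_0\in(0,1)$ depending only on $\alpha$. By \eqref{E:R} and $\tau\le2t^2$, the last term is at most $D/3+\theta\tau h/2$ if $c_0$ is small. Moreover, $E+\tau h/2\ge N/a\ge W_\tau(x(t))/a$. Consequently,
\[
\Big(1+\frac{c_0}{at}\Big)W_\tau(x(t))\le N+\frac D3 .
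\]
Combining this with \eqref{E:run} and \eqref{E:N}, we find, for every minorant,
\[
d(x(t))+\Big(1+\frac ct\Big)W_{\tau(t)}(x(t))\le d(z)+\frac{\tau(t)}2\norm g^2 .
\]
By the definition of $T$, the derivative of $t^{2\alpha\lambda}\norm w^2$, and hence that of $\norm w^2$, is negative on a set of positive measure in every right neighborhood of $T$. Both sides of the last inequality are continuous in $t$, so it holds at $t=T$. Add $(\Lambda-\tau)\norm g^2/2$ to each side, and choose the minorant that attains $W_\Lambda(z)$.
\end{proof}

\section{Total duration of the short runs}\label{s:short}

Inequalities \eqref{E:half} and \eqref{E:restart} give no monotonicity at scales much smaller than $\tau$. They cannot be chained directly when a long run is followed by short ones. We therefore average $q_\Lambda$ with respect to a measure that is updated at each restart.

\begin{lemma}\label{L:weights}
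Let $T_0,\dots,T_{n-1}$ be finite, put $\tau_i=\tau(T_i)$, and suppose that $\sum_{i<n}\tau_i\le S$. There exist $\pi_0,\dots,\pi_{n-1}\in(0,1]$ such that
\[
\sum_{i<n}\frac{\pi_i}{T_i}\,q_{\tau_i}(z_{i+1})\le Cq_S(z_0)\qquad\text{and}\qquad\sum_{i<n}\frac{\tau_i}{\sqrt{\pi_i}}\le50S .
\]
\end{lemma}

\begin{proof}
We define finitely supported probability measures $\nu_i$ on $(0,\infty)$, starting with the Dirac mass $\nu_0$ at $S$. To pass from $\nu_i$ to $\nu_{i+1}$, write $\tau=\tau_i$ and move the mass of each atom $\Lambda$ as follows:
\begin{itemize}
\item if $\Lambda>\tau$, a fraction $\tau/\Lambda$ goes to $\tau$, and the rest goes to $\Lambda-\tau$;
\item if $\tau/2<\Lambda\le\tau$, all of it goes to $\tau$;
\item if $\Lambda\le\tau/2$, one half goes to $\tau$ and the other half to $\tau/2$.
\end{itemize}
Set
\[
P_i(u)=\int\min\Big\{1,\frac u\Lambda\Big\}\,d\nu_i(\Lambda),\qquad \pi_i=P_i(\tau_i),\qquad\Psi_i=\int_0^\infty\big(P_i(u)^{-1/2}-1\big)du .
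\]
Then $0\le\Psi_i<\infty$ and $\Psi_0=S$. Fix $i$, and write $\pi=\pi_i$ and $m=\nu_i((0,\tau/2])\le\pi$.

For an atom $\Lambda>\tau$, divide \eqref{E:restart} by $\Lambda$. For $\Lambda\le\tau$, use $q_\Lambda(z_i)\ge q_\tau(z_i)\ge(1+c/T_i)q_\tau(z_{i+1})$. For the mass sent to $\tau/2$, use $q_\Lambda\ge q_{\tau/2}$ and \eqref{E:half}. The mass sent to $\tau$ is $\pi-m/2\ge\pi/2$, so
\[
\int q_\Lambda(z_{i+1})\,d\nu_{i+1}+\frac{c\,\pi}{2T_i}\,q_\tau(z_{i+1})\le\int q_\Lambda(z_i)\,d\nu_i .
\]
Summing over $i$ gives the first estimate.

For the second one, observe that $P_{i+1}(u)=P_i(u+\tau)-\pi+J(u)$, where
\[
J(u)=\Big(\pi-\frac m2\Big)\min\Big\{1,\frac u\tau\Big\}+\frac m2\min\Big\{1,\frac{2u}\tau\Big\}.
\]
We have $J(u)\le\pi\le P_i(u+\tau)$, and $J(u)=\pi$ for $u\ge\tau$. The convexity of $y\mapsto y^{-1/2}$ gives $P_{i+1}(u)^{-1/2}-P_i(u+\tau)^{-1/2}\le J(u)^{-1/2}-\pi^{-1/2}$. Hence
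\[
\Psi_{i+1}-\Psi_i\le\tau+\frac\tau{\sqrt\pi}\,(I_1-1-I_2),\qquad I_1=\int_0^1\sqrt{\frac\pi{J(\tau y)}}\,dy,\quad I_2=\int_0^1\sqrt{\frac\pi{P_i(\tau y)}}\,dy .
\]
Since $J(\tau y)\ge\pi y$ and $P_i(\tau y)\le\pi$, we always have $I_1\le2$ and $I_2\ge1$. One of these bounds can be improved:
\begin{itemize}
\item If $m\ge\pi/2$, then $J(\tau y)\ge\frac54\pi y$ for $y\le\frac12$. Thus $I_1\le2-\sqrt2\,(1-2/\sqrt5)<2-\frac1{25}$.
\item If $m<\pi/2$, then $P_i(\tau y)\le m+2\pi y\le\pi(\frac12+2y)$. Using this for $y\le\frac14$, we get $I_2\ge\frac74-\frac1{\sqrt2}>1+\frac1{25}$.
\end{itemize}
In both cases, $\Psi_{i+1}-\Psi_i\le\tau_i-\tau_i/(25\sqrt{\pi_i})$. Summing over $i$ completes the proof.
\end{proof}

\begin{proposition}\label{P:short}
If $T_0,\dots,T_{n-1}$ are finite and $\Delta(z_n)>\frac23\Delta(z_0)$, then $\sum_{i<n}T_i\le C\mu^{-2/3}$.
\end{proposition}

\begin{proof}
By \eqref{E:descent}, the sequence $\Delta(z_i)$ is nonincreasing and $\sum_{i<n}\min\{\mu\tau_i,2\}<2$. So Lemma \ref{L:weights} applies with $S=2/\mu$. By \eqref{E:WD}, $q_S(z_0)\le\Delta(z_0)/S$ and $q_{\tau_i}(z_{i+1})\ge\Delta(z_0)/(3S)$, whence $\sum_{i<n}\pi_i/T_i\le C$. Since $T_i^2\le2a\tau_i$, H\"older's inequality yields
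\[
\sum_{i<n}T_i\le\Big(\sum_{i<n}\frac{\pi_i}{T_i}\Big)^{1/3}\Big(\sum_{i<n}\frac{T_i^2}{\sqrt{\pi_i}}\Big)^{2/3}\le CS^{2/3}.\qedhere
\]
\end{proof}

\section{Long runs and linear convergence}\label{s:long}

Proposition \ref{P:short} holds for every $\lambda\in[0,1]$. The value of $\lambda$ determines how long a single run can last.

\begin{proposition}\label{P:long}
Let $\mu\le1$, and let $\kappa$ be as in Theorem \ref{T:rate} with $\beta=1$. For every finite $t\le T^\lambda(z)$, we have $\Delta(x_z(t))\le Ce^{-c\kappa t}\Delta(z)$.
\end{proposition}

\begin{proof}
Write $T=T^\lambda(z)$, $f=\Delta\circ x_z$ and $V=\norm w^2$. By \eqref{E:descent}, $f\le f(0)$. The definition of $T$ gives
\begin{equation}\label{E:V}
V(s)\le(t/s)^{2\alpha\lambda}V(t)\qquad\text{for }1\le s\le t\le T,
\end{equation}
and $\inner pw\le-\alpha(1-\lambda)V/t\le0$ almost everywhere on $[1,T]$. Convexity and \eqref{QG} give $\norm p^2\ge\mu f/2$. Thus
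\begin{equation}\label{E:f}
\dot f=\inner pw-\norm p^2\le-\frac{\alpha(1-\lambda)}tV-\frac\mu2f\qquad\text{on }[1,T].
\end{equation}
This settles the case $\lambda=1$. Integrating \eqref{E:f} and using \eqref{E:V}, we also get
\begin{equation}\label{E:fV}
f(t)\ge\alpha(1-\lambda)V(t)\int_1^Ku^{-2\alpha\lambda-1}du\qquad\text{if }1\le t\le Kt\le T.
\end{equation}

We need an inequality in the opposite direction. Fix $1\le t_1\le t\le T$, and let $x^*$ be the minimizer closest to $x(t)$. The curve $y=x-w$ satisfies $\dot y(s)=(1+\alpha/s)w(s)$. On $[1,T]$, it follows that
\[
\frac d{ds}\big[s^\alpha\inner w{y-x^*}\big]=s^\alpha\Big[\Big(1+\frac\alpha s\Big)V-\inner p{x-x^*}+\inner pw\Big]\le s^\alpha\Big[\Big(1+\frac\alpha s\Big)V-f\Big].
\]
By \eqref{QG}, $\norm{y(t)-x^*}\le\sqrt{2f(t)/\mu}+\sqrt{V(t)}$. By \eqref{E:V}, $\norm{y(t)-y(t_1)}\le at(t/t_1)^{\alpha\lambda}\sqrt{V(t)}$ and $t_1^\alpha\norm{w(t_1)}\le t^\alpha\norm{w(t)}$. Therefore
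\begin{equation}\label{E:virial}
\int_{t_1}^ts^\alpha\Big[f-\Big(1+\frac\alpha s\Big)V\Big]ds\le2t^\alpha\Big(\sqrt{\frac{2f(t)V(t)}\mu}+V(t)\Big)+a\,t\,t_1^\alpha\Big(\frac t{t_1}\Big)^{2\alpha\lambda}V(t).
\end{equation}

\noindent\textbf{Case I: $\lambda<1/3$.} As $K\to\infty$, the coefficient of $V(t)$ in \eqref{E:fV} tends to $\frac{1-\lambda}{2\lambda}\in(1,\infty]$. So there are $K>1$ and $c>0$ such that $V\le(1-c)f$ on $[1,T/K]$. Take $t_1=1$ and $t\le T/K$ in \eqref{E:virial}. We have $1+2\alpha\lambda\le\alpha$, and \eqref{E:V} gives $\int_1^t\alpha s^{\alpha-1}V\,ds\le3t^\alpha V(t)$. As $f$ is nonincreasing on $[1,T]$, we deduce that
\[
(t^{\alpha+1}-1)f(t)\le C\mu^{-1/2}t^\alpha f(t).
\]
Hence $f(t)=0$ or $t\le C/\sqrt\mu$. In other words, by a time $C/\sqrt\mu$ the run has either ended or reached the minimum value, which it then keeps. Since $\kappa\le\sqrt\mu$, the claim follows.

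\medskip
\noindent\textbf{Case II: $1/3\le\lambda<1$.} Take $t_1=t/2$ in \eqref{E:virial}. With \eqref{E:V}, this gives $f\le C(V+\sqrt{fV})$, and so $f\le CV$, on $[2/\sqrt\mu,T]$. On that interval, \eqref{E:f} yields $\dot f\le-cf/t$. Consequently,
\begin{equation}\label{E:poly}
f(t)\le C(1+\sqrt\mu\,t)^{-c}f(0)\qquad\text{for all }t\le T.
\end{equation}
If $2/\sqrt\mu\le t\le T/4$, then \eqref{E:V}, \eqref{E:fV} with $K=2$, and \eqref{E:f} give successively
\[
f(t)\le CV(t)\le CV(2t)\le Cf(2t)\le Ce^{-\mu t/2}f(t).
\]
So there is $C_1\ge1$ such that, by time $C_1/\mu$, the run has ended or reached the minimum value. For $t\le C_1/\mu$, the concavity of the logarithm gives
\[
\ln(1+\sqrt\mu\,t)\ge\frac{\mu t}{C_1}\ln\Big(1+\frac{C_1}{\sqrt\mu}\Big)\ge c\kappa t,
\]
and the claim follows from \eqref{E:poly}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:rate}]
We may assume that $\beta=1$. Group the runs into consecutive \emph{phases}. A phase ends at the first restart at which $\Delta$ is at most $2/3$ of its value at the beginning of the phase. If a run is infinite, so is its phase. A run that starts from a minimizer is constant.

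By Proposition \ref{P:short}, a phase contains finitely many runs, and those before the last one take a total time of at most $C\mu^{-2/3}\le C/\kappa$. We apply \eqref{E:descent} to these runs, and Proposition \ref{P:long} to the last one. At time $t$ within a phase, the gap has thus been multiplied by at most $C_2e^{-c\kappa t}$, for some $C_2\ge1$.

Choose $\theta\in(0,1)$ with $(2/3)^{1-\theta}C_2^\theta\le1$. A completed phase of length $t$ multiplies the gap by at most
\[
\min\big\{\tfrac23,\,C_2e^{-c\kappa t}\big\}\le e^{-c\theta\kappa t}.
\]
Taking the product over the completed phases and the current one, we obtain the theorem.
\end{proof}

\section{Sharpness of the rates}\label{s:sharp}

\subsection{Restarts that come too early}

We prove Theorem \ref{T:sharp} i) with a self-similar version of Example \ref{ex}. Let $T=\mu^{-1/3}$, and assume that $T\ge9a$.

Denote by $(u,-m)$ the scalar solution of \eqref{HR} for the function $\frac\mu2u^2$, starting from $1$. While $u$ is positive, it decreases and $\mu ut/a\le m\le\mu t/a$. It follows that $u\ge1-\mu\tau(t)\ge1-8/T>\alpha/a$ on $[0,2T]$. Since $\dot m=\mu u-\alpha m/t$, we get
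\begin{equation}\label{E:m}
0<\dot m\le m/t\qquad\text{on }(0,2T].
\end{equation}
Put $\zeta=\sqrt{1-4a/T}$ and $\varrho=\zeta u(T)$. On $\ell^2$, define
\[
\phi(x)=\frac\mu2\sum_{j\ge1}(x_j+\varrho^j)^2\quad\text{if }x_j\ge0\text{ for all }j,\qquad\phi(x)=+\infty\quad\text{otherwise},
\]
and take $z_0=(\zeta^j-\varrho^j)_{j\ge1}$. Until it reaches zero, the $j$-th coordinate is
\[
x_j(t)=\zeta^j\big(u(t)-u(T)^j\big),\qquad\text{with}\quad w_j(t)=-\zeta^jm(t).
\]
By \eqref{E:m}, there is no restart before $T$. At time $T$, the first coordinate reaches zero. It stays there, with $p_1=w_1<0$ and $\dot w_1=-(1+\alpha/t)w_1$. The other coordinates remain positive while $u(t)>u(T)^2$. Taking right derivatives at $T$, we find
\[
\frac12\frac d{dt}\norm w^2+\frac{\alpha\lambda}T\norm w^2\le-w_1^2+\frac aT\sum_{j\ge2}w_j^2\le w_1^2\Big(-1+\frac a{T(1-\zeta^2)}\Big)=-\frac34w_1^2<0 .
\]
Therefore $T^\lambda(z_0)=T$, and $z_1=(0,\varrho z_0)$.

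In later runs, the first coordinate rests at zero, with $p_1=w_1=0$. The remaining coordinates face the original problem, scaled by $\varrho$. By induction, $T_i=T$ and $\Delta(z_i)=\varrho^{2i}\Delta(z_0)$ for all $i$. The values are nonincreasing along the trajectory, and $\varrho^2\ge e^{-C/T}$. Hence $\Delta(\bm x_{z_0}(t))\ge ce^{-Ct/T^2}\Delta(z_0)$, as claimed. \qed

\subsection{A restart that comes too late}\label{ss:late}

We now prove Theorem \ref{T:sharp} ii). We prescribe a trajectory and fit a function to it, in the spirit of \cite{BCLSun}, by means of the strongly convex interpolation inequalities \cite{THG}. The trajectory starts along a line, and slowly transfers its energy to a motion that keeps turning into new directions. By scaling, it suffices to work with one constant $\mu_0$ and all small $\beta$.

Fix $\delta$ with $\alpha/3<\delta<\alpha\min\{\lambda,1/2\}$. Then
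\[
\delta>1\qquad\text{and}\qquad\Gamma:=\frac{\alpha-\delta}{2\delta}\in(0,1).
\]
Let $v(t)=t(1+t)^{-\delta-1}$. This function satisfies $t\dot v\ge-\delta v$ and
\[
F:=\dot v+\frac\alpha tv=(\alpha-\delta)(1+t)^{-\delta-1}+(\delta+1)(1+t)^{-\delta-2}.
\]
Fix a smooth function $\chi$, supported in $[0,1]$, with $\norm{\chi'}_{L^2}=1$. Put $\xi(t)=\chi(\cdot-t)\in L^2(\R)$ and $n_0=\norm\chi_{L^2}^2$. Fix also a smooth function $\Theta:\R\to[0,\pi/2]$ that equals $0$ on $(-\infty,0]$ and $\pi/2$ on $[1,\infty)$.

For a small $\eta\in(0,1/3]$, let $\vartheta(t)=\Theta(\eta\ln(\eta t))$. Then $\vartheta=0$ on $[0,1/\eta]$, $\vartheta=\pi/2$ for large $t$, and
\begin{equation}\label{E:slow}
|\vartheta^{(j)}(t)|\le C\eta(1+t)^{-j},\qquad j=1,2,3 .
\end{equation}
With $b=v\sin\vartheta$, define the following smooth curves in $\R\times L^2(\R)$:
\[
w=(w_1,w_2)=\Big(v\cos\vartheta,\ \frac d{dt}(b\,\xi)\Big),\qquad p=(p_1,p_2)=-\dot w-\frac\alpha tw .
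\]
We have $\norm w^2=v^2+n_0\dot b^2$. Since $b$ vanishes on $[0,1/\eta]$, $|\dot b\ddot b|\le C\eta^2v^2/t$. As $\delta<\alpha\lambda$, it follows that
\begin{equation}\label{E:norestart}
t^{\alpha\lambda}\norm{w(t)}\text{ is increasing on }(0,\infty)
\end{equation}
if $\eta$ is small. The key point is the positivity of
\[
B(s,t)=\int_t^s\inner{p(u)-p(t)}{w(u)}\,du=\int_t^s\!\!\int_t^u\inner{\dot p(u')}{w(u)}\,du'du .
\]
For $s,t\ge0$, we write $t_-=\min\{s,t\}$, $t_+=\max\{s,t\}$ and
\[
A=(1+t_-)^{-2\delta},\qquad\rho=\min\Big\{1,\frac{|s-t|}{1+t_-}\Big\},\qquad\bar\rho=\min\{1,|s-t|\}\ge\rho,\qquad\theta=\sin\vartheta(t_-).
\]

\begin{lemma}\label{L:B}
If $\eta$ is small enough and $t_+\ge1/\eta$, then $B(s,t)\ge cA(\rho^2+\theta^2\bar\rho^2)$.
\end{lemma}

\begin{proof}
In this proof, the constants do not depend on $\eta$. Split $B=B_1+B_2$ according to the two components. It suffices to show that
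\begin{equation}\label{E:B12}
B_1\ge A\big[c(1-\theta^2)\rho^2-C\eta\rho^2\big],\qquad B_2\ge A\big[c\,\theta^2\bar\rho^2-C\eta(\theta^2\bar\rho^2+\rho^2)\big].
\end{equation}
For $u\in[t_-,t_+]$, put $l(u)=\ln\frac{1+u}{1+t_-}$. By \eqref{E:slow}, $|\vartheta(u)-\vartheta(t_-)|\le C\eta\,l(u)$.

\medskip
\noindent\emph{The first component.} We have $p_1=-F\cos\vartheta-v(\cos\vartheta)'$, and $-\dot F(u)$ is comparable to $(1+u)^{-\delta-2}$. Hence
\[
\dot p_1(u')\,w_1(u)=|\dot F(u')|\,v(u)\Big[1-\theta^2+\eta\,\mathcal O\big(1+l(u)+l(u')\big)\Big].
\]
The quantity $B_1$ is the integral of this expression over one of the two triangles into which the diagonal cuts $[t_-,t_+]^2$. Since $\delta>1$, the integral of $|\dot F(u')|v(u)(1+l(u)+l(u'))$ over the whole square is at most $CA\rho^2$. The integral of $|\dot F(u')|v(u)$ over either triangle is at least $cA\rho^2$. To see this, keep only $u,u'\le t_-+\rho(1+t_-)$, and note that $t_-\ge1$ or $\rho=1$. This proves the first inequality in \eqref{E:B12}.

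\medskip
\noindent\emph{The second component, for $|s-t|\le1$.} Here $1/t_-\le2\eta$. Let $\omega=(\theta+\eta)/t_-$. On $[t_-,t_+]$, the first three derivatives of $b$ are $\mathcal O(\sqrt A\,\omega)$, so
\[
w_2=b(t_-)\,\dot\xi+\mathcal O(\sqrt A\,\omega),\qquad\dot p_2=-b(t_-)\,\xi'''+\mathcal O(\sqrt A\,\omega).
\]
Using $\inner{\ddot\xi}{\dot\xi}=0$ and $\inner{\ddot\xi(t)}{\xi(s)}=-\inner{\dot\xi(t)}{\dot\xi(s)}$, we obtain
\[
B_2=\tfrac12b(t_-)^2\norm{\dot\xi(s)-\dot\xi(t)}^2+\mathcal O\big(A(\theta\omega+\omega^2)(s-t)^2\big).
\]
We have $\norm{\dot\xi(s)-\dot\xi(t)}\ge c|s-t|$, because $\chi'$ differs from its nontrivial translates and $\chi''\ne0$. Moreover, $b(t_-)^2\ge c\theta^2A$ and $\theta\omega+\omega^2\le C\eta(\theta^2+t_-^{-2})$. This gives the second inequality in \eqref{E:B12}.

\medskip
\noindent\emph{The second component, for $|s-t|\ge1$.} Now $\bar\rho=1$, $\rho\ge1/(1+t_-)$, and $p_2(t)$ is orthogonal to $\xi(s)$. With $V_2=\norm{w_2}^2=b^2+n_0\dot b^2$, we get
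\begin{equation}\label{E:B2}
B_2=-\int_t^s\Big(\frac12\dot V_2+\frac\alpha uV_2\Big)du+\Big[b^2-n_0b\Big(\ddot b+\frac\alpha t\dot b\Big)\Big](t).
\end{equation}
On the support of $b$, we have $1/u\le\eta$, and hence $v=(1+u)^{-\delta}(1+\mathcal O(\eta))$ and $\dot v=-\delta(1+u)^{-\delta-1}(1+\mathcal O(\eta))$. Also, $|b^{(j)}|\le C(\sin\vartheta+\eta)(1+u)^{-\delta-j}$. Thus
\begin{align*}
\frac12\dot V_2+\frac\alpha uV_2&=(1+u)^{-2\delta-1}\big[(\alpha-\delta)\sin^2\vartheta+\eta\,\mathcal O(\sin\vartheta+\rho^2)\big]\\
&=(1+u)^{-2\delta-1}\big[(\alpha-\delta)\theta^2+\eta\,\mathcal O(\theta+l+l^2+\rho^2)\big].
\end{align*}
In the same way, the bracket in \eqref{E:B2} equals $(1+t)^{-2\delta}[\theta^2+\eta\,\mathcal O(\theta^2+l(t)^2+\rho^2)]$. For $j=0,1,2$, we have
\[
\int_{t_-}^{t_+}(1+u)^{-2\delta-1}l(u)^jdu\le CA\rho^{j+1},\qquad(1+t)^{-2\delta}l(t)^j\le CA\rho^j .
\]
It follows that
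\[
B_2=\theta^2\big[\Gamma(1+s)^{-2\delta}+(1-\Gamma)(1+t)^{-2\delta}\big]+\mathcal O\big(\eta A(\theta^2+\rho^2)\big).
\]
Since $0<\Gamma<1$, the last bracket is at least $cA$, which completes the proof of \eqref{E:B12}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:sharp} ii)]
Fix $\eta$ so that \eqref{E:norestart} and Lemma \ref{L:B} hold. It depends only on $\alpha$ and $\lambda$. Outside a bounded interval, $\vartheta=\pi/2$ and $w_1=0$. We deduce that $B(s,t)\ge cA\bar\rho^2$ whenever $t_+\ge1/\eta$, and that
\[
\norm{w(t)}+\norm{p(t)}+\norm{\dot p(t)}\le C(1+t)^{-\delta},\qquad\Big\Vert\int_t^sw\,du\Big\Vert\le C\sqrt A\,\bar\rho .
\]
Let $0<\beta\le c_1\le1$ and $T_\beta=c_1/\beta$. Define $x$ and $f$ on $[0,\infty)$ by
\[
\dot x=w-\beta\,\bm1_{[0,T_\beta]}\,p,\qquad\dot f=\inner p{\dot x},\qquad x(\infty)=0,\quad f(\infty)=0 .
\]
This is possible because $\delta>1$. The quantity
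\[
\widetilde B(s,t)=f(s)-f(t)-\inner{p(t)}{x(s)-x(t)}=B(s,t)-\beta\int_t^s\bm1_{[0,T_\beta]}(u)\inner{p(u)-p(t)}{p(u)}\,du
\]
differs from $B(s,t)$ by at most $Cc_1A\bar\rho^2$. Similarly, $\norm{x(s)-x(t)}^2\le CA\bar\rho^2$. We fix $c_1$ so small that
\begin{equation}\label{E:Bt}
\widetilde B(s,t)\ge cA\bar\rho^2\qquad\text{whenever }t_+\ge1/\eta .
\end{equation}
On $[0,1/\eta]$, only the first component moves, with $0<\dot x_1\le C$ and $\dot p_1=-\dot F\ge c$. There, $\widetilde B(s,t)=\int_t^s\!\int_t^u\dot p_1(u')\dot x_1(u)\,du'du\ge c\norm{x(s)-x(t)}^2$. Altogether, there is $\mu_0>0$, independent of $\beta$, such that
\[
\widetilde B(s,t)\ge\frac{\mu_0}2\norm{x(s)-x(t)}^2\qquad\text{for all }s,t\ge0 .
\]
Consequently, the function
\[
\phi(y)=\sup_{t\ge0}\Big\{f(t)+\inner{p(t)}{y-x(t)}+\frac{\mu_0}2\norm{y-x(t)}^2\Big\}
\]
satisfies $\phi(x(t))=f(t)$ and $p(t)\in\partial\phi(x(t))$. It is $\mu_0$-strongly convex and bounded on bounded sets, hence continuous. Letting $t\to\infty$, we see that $\min\phi=\phi(0)=0$.

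On $[0,T_\beta]$, the triple $(x,w,p)$ is the solution of \eqref{HR} starting from $z_0=x(0)$. By \eqref{E:norestart}, $T^\lambda(z_0)\ge T_\beta$. Letting $t\to\infty$ in \eqref{E:Bt} gives $f(s)\ge c(1+s)^{-2\delta}$, while $f(0)\le C$. Since $2\delta<\alpha$, we conclude that $f(s)\ge c\beta^\alpha f(0)>0$ for all $s\le c_1/\beta$. This is the statement for $\mu=\mu_0$, and scaling gives the general case.
\end{proof}

\section{Conclusion}\label{s:end}

Applied to the momentum of \eqref{HR}, with $\alpha\ge3$, the extended speed restart converges linearly on nonsmooth convex functions with quadratic growth, for every $\lambda\in[0,1]$. For $\lambda<1/3$, its worst-case exponent has order $\beta^{1/3}\mu^{2/3}$, between those of the gradient flow and of full acceleration. This range contains the values $\lambda\le\frac1{2\alpha}$ considered in \cite{MGP}, and within it a delay changes only the constants. Beyond $1/3$, the polynomial gain is lost.

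Several cases are not covered. At $\lambda=1/3$, our two theorems do not match, and at $\lambda=1$ they differ by a logarithm. The examples are infinite-dimensional, so better rates may hold in a fixed dimension. We have not treated $\alpha<3$, or the coefficients $r\ne\alpha\beta$ in \eqref{HRDIN}. Finally, our results concern continuous time. Section \ref{s:short} uses the dynamics only through \eqref{E:descent}, \eqref{E:half} and \eqref{E:restart}, so these are the inequalities to establish for a discrete algorithm.

\end{document}
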